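# From Dynamic Back to Static Anomaly Detection: The Trade-off Between Sensors and Filter Degree for Generic Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stealthy data injection attacks pass every consistency check on a single snapshot of measurements. The standard remedy is a dynamic filter that compares many consecutive snapshots. We determine how many are needed when the residual may be accumulated over time. Consider a known, noise-free linear plant with $n$ states, $p$ sensors and $s$ unknown inputs, of which some are disturbances and the others are arbitrary time-varying attacks. Let $p^\star=\sqrt{2ns/(2\ell+1)}$. For Lebesgue-almost every plant we prove two statements. (i) If $p\ge p^\star+2s$, a quadratic function of $\ell+1$ consecutive snapshots sums over time to the energy of the attack, up to boundary terms, whatever the disturbance. Two periodically weighted accumulators remove the boundary terms. (ii) If $p\le p^\star-3s$, a white attack, together with a suitable disturbance, gives $\ell+1$ consecutive snapshots exactly an attack-free distribution. No time-averaged function of them, however nonlinear, then detects every persistent attack. Thus for $p\gg s$ the least degree is about $ns/p^2$, whereas a residual that vanishes in nominal operation needs degree at least $\lfloor n/p\rfloor$. In particular, $\sqrt{2ns}+2s$ sensors make a static statistic sufficient, even without static redundancy. We also give a minimax characterization for every plant that is controllable from its disturbances.

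## 1. Introduction

The bad data detector of a power system checks whether each snapshot of measurements is compatible with some state. An adversary who coordinates several injections can keep every snapshot compatible [8]. Such an attack still acts on the plant through the feedback loop, so the dynamics may expose it. This article asks how much temporal information the detector needs for that purpose.

**Literature on anomaly detection.** The limitations of static monitors are characterized in [8, 11]. Sequential tests such as [18] accumulate a static residual, and so cannot see attacks that leave this residual unchanged. Parity relations and polynomial residual generators [3, 9] eliminate the states and disturbances from a window of consecutive measurements.

Pan, Palensky and Mohajerin Esfahani [10] use such generators to design filters of low degree against constant multivariate attacks. They treat the transient and the steady state, and obtain a Nash equilibrium for the latter. They also observe that a time-varying multivariate attack can cancel their scalar linear residual, and they leave such attacks open. Later work covers faults with known frequency content [4] and constant biases in Gaussian noise [5]. We study the following question:

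> *How many consecutive snapshots must a statistic combine in order to expose every time-varying multivariate attack under arbitrary disturbances? Can one snapshot be enough?*

**Related work.** Quadratic detectors based on an energy balance have been proposed for dissipative plants [6], and an informed attacker can bypass them [15]. We assume no dissipativity. We show that a generic plant with enough sensors has a balance law whose defect is exactly the attack energy. Our algebra is a discrete-time form of the calculus of quadratic differential forms [16].

The structure of state covariances under colored inputs is due to Georgiou [7], and their completion from partial data is studied in [17]. The closest counting result is that of Romero, López-Valcarce and Leus [13, Theorem 2]. They show that a generic complex sampler with $M$ rows, applied to $B$ disjoint blocks of a scalar stationary signal, identifies a Toeplitz covariance model exactly when the model has dimension at most $M^2(2B-1)$. Our count of lagged products, and the idea of placing taps whose differences cover all lags, come from this literature.

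Detection raises three further issues. The sensors are real and read overlapping segments of several signals. The identity must hold in finite time on each trajectory. Finally, the converse must conceal the attack itself, which is more than leaving some covariance unidentifiable.

**Our contributions.** The plant is linear, known and noise-free. Items (i) and (ii) hold for almost every plant of the given dimensions.

- **(i)** If $p\ge p^\star+2s$, the attack energy at each instant is a finite sum of quadratic functions of windows of length $\ell+1$ (Theorem 4.4). For $\ell=0$, a periodic filter with two states therefore detects every attack that acts after an initial period. A linear filter, even a time-varying one, needs at least $\lfloor n/p\rfloor$ states per attack channel (Lemma 2.3).
- **(ii)** We locate the sensor threshold for all measurable time-averaged statistics of degree $\ell$ between $p^\star-3s$ and $p^\star+2s$ (Theorem 4.5). For $p\gg s$, this determines the least degree together with its leading constant (Corollary 4.6).
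- **(iii)** For every plant controllable from its disturbances, the best guaranteed gain of a quadratic statistic equals the distance between the attacked and the nominal autocovariances (Theorem 4.7).

Section 2 states the problem and Section 3 gives a small instance. Section 4 contains the results and Section 5 discusses them. The longer proofs are in the appendix.

**Notation.** Norms are Euclidean, and $q$ is the forward time shift. "Almost every" refers to Lebesgue measure on the entries of the matrices concerned, with their sizes fixed.

## 2. Problem Statement

### 2.1 System model and static detection

We use the closed-loop model of [10],

$$
X[k+1]=AX[k]+B_d\,d[k]+B_f\,f[k],\qquad Y[k]=CX[k]+D_f\,f[k]. \tag{1}
$$

The state is $X\in\mathbb R^n$, the disturbance is $d\in\mathbb R^m$, the attack is $f\in\mathbb R^g$, and the snapshot is $Y\in\mathbb R^p$. Throughout, $1\le m<n$, $g\ge1$ and $s:=m+g$. The initial state and both inputs are arbitrary.

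We describe a trajectory by $\zeta:=(X,f)$ and call it *nominal* if $f\equiv0$. The static detector tests whether $Y[k]\in\operatorname{Im}C$. For $p\le n$ and almost every $C$, it accepts everything.

**Remark 2.1 (Sensor attacks in closed loop).** Our results for almost every plant are invariant under an invertible change of output coordinates. They therefore hold for each fixed $D_f$ of full column rank, such as a selection of $g$ sensors, and almost every choice of the other matrices. In [10], $A=A_x+B_uGC$ and $B_f=B_uGD_f$. With at least $g$ control inputs, this polynomial parametrization is onto, so preimages of null sets are null. The results then hold for almost every such feedback loop.

**Assumption 2.2.** The matrix $B_d$ has full column rank and $(A,B_d)$ is controllable.

This assumption holds for almost every plant.

### 2.2 Challenge: time-varying multivariate attacks

A *statistic of degree $\ell$* is a signal

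$$
r[k]=\varphi(\mathbf Y[k]),\qquad \mathbf Y[k]:=(Y[k],\dots,Y[k+\ell]),
$$

where $\varphi$ is Borel measurable and may be vector-valued. The numerator of the filter in [10] is a linear statistic of degree $d_N$ that vanishes on nominal trajectories. The next lemma shows the cost of this requirement.

**Lemma 2.3 (Cost of pointwise decoupling).** *Let $\nu:=\lfloor n/p\rfloor\ge1$. For almost every plant the following hold.*

*(i) A statistic of degree $\ell<\nu$ that vanishes on all nominal trajectories is identically zero.*

*(ii) Consider a filter $z[k+1]=\mathsf A_kz[k]+\mathsf B_kY[k]$, $r[k]=\mathsf C_kz[k]+\mathsf D_kY[k]$, with $z[0]=0$ and any number of outputs. Fix $k_0$. Suppose that $r$ vanishes from time $k_0$ on for every nominal trajectory, but for no trajectory with a non-zero attack supported in $[k_0,\infty)$. Then $\dim z\ge g\nu$.*

*Proof.* For almost every plant, $A$ is invertible and the rows of $C,CA,\dots,CA^{\nu-1}$ are independent. Hence any $\nu$ consecutive snapshots occur on some nominal trajectory. This gives (i).

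For (ii), cut $[0,T]$ into blocks of length at most $\nu$. Within a block, a linear combination of outputs at times $\ge k_0$ equals $c^\top z[k_1]$ plus a functional of the snapshots in the block, where $k_1$ is the start of the block. If $c=0$, that functional vanishes on nominal trajectories and is therefore zero. So the outputs on $[k_0,T]$ span at most $\lceil (T+1)/\nu\rceil\dim z$ independent functionals.

Take $X[0]=0$, $d=0$ and $f$ supported in $[k_0,T]$. An attack that annihilates these functionals, $X[T+1]$ and $z[T+1]$ is never detected. Hence

$$
g(T-k_0+1)\le\lceil (T+1)/\nu\rceil\dim z+n+\dim z .
$$

Divide by $T$ and let $T\to\infty$. ∎

We therefore require decoupling only after accumulation. Call a trajectory *admissible* if $\|\zeta[k]\|=o(\sqrt k)$. Call its attack *persistent* if $\liminf_K K^{-1}\sum_{k<K}\|f[k]\|^2>0$.

**Definition 2.4 (Robust statistic).** A statistic is *robust* if its mean $K^{-1}\sum_{k<K}r[k]$

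- (I) tends to zero on every admissible nominal trajectory, and
- (II) does not tend to zero on any admissible trajectory with a persistent attack.

The definition quantifies over all trajectories. The attacker may thus know the plant, the statistic and the disturbance.

## 3. A Modeling Instance

Consider a fully measured plant whose second sensor is attacked and used for feedback:

$$
X_1[k+1]=d[k],\quad X_2[k+1]=X_1[k],\quad X_3[k+1]=-X_2[k]+2Y_2[k],\qquad Y=(X_1,\;X_2+f,\;X_3).
$$

Since $C=I$, the static detector is blind. Put $v=X_2[k]$. The measurements $Y_1[k-1]$, $Y_2[k]$, $Y_3[k+1]$ form the arithmetic progression $v$, $v+f[k]$, $v+2f[k]$. The parallelogram identity, used here as in Behrend's construction of progression-free sets [1], gives

$$
f[k]^2=\tfrac12Y_1[k-1]^2-Y_2[k]^2+\tfrac12Y_3[k+1]^2 .
$$

No term couples two different times. After regrouping by time, the static statistic $r=\frac12Y_1^2-Y_2^2+\frac12Y_3^2$ satisfies

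$$
r[k]=f[k]^2+V[k+1]-V[k],\qquad V=\tfrac12(X_2^2-X_3^2).
$$

Its running sum is the attack energy up to boundary terms. This example relies on a particular feedback gain. The next section shows that such identities become generic once there are enough sensors.

## 4. Robust Detection with Short Windows

Fix $\ell\ge0$ and put

$$
\Delta:=2\ell+1,\qquad p^\star:=\sqrt{2ns/\Delta}.
$$

### 4.1 Preliminaries for the filter construction

Choose $N\in\mathbb R^{(n-m)\times n}$ with kernel $\operatorname{Im}B_d$. Eliminating $d$ turns (1) into

$$
E\zeta[k+1]=F\zeta[k],\quad Y=S\zeta,\qquad E=[N\;\;0],\quad F=N[A\;\;B_f],\quad S=[C\;\;D_f]. \tag{2}
$$

Call a pair $(E,F)$ of this size a *chain pair* if, after linear changes of coordinates in the domain and the range,

$$
\zeta=(\zeta_{i,j})_{1\le i\le s,\;0\le j\le\kappa_i},\qquad E\zeta=(\zeta_{i,j})_{j<\kappa_i},\qquad F\zeta=(\zeta_{i,j+1})_{j<\kappa_i}.
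$$

Here $\kappa_i\ge0$ and $\sum_i\kappa_i=n-m$. The pair is *balanced* if the $\kappa_i$ differ by at most one. The trajectories of a chain pair are exactly

$$
\zeta_{i,j}[k]=w_i[k+j],\qquad w_1,\dots,w_s\ \text{arbitrary sequences}. \tag{3}
$$

In particular, every trajectory extends to all $k\in\mathbb Z$.

**Lemma 4.1 (Chain coordinates).** *Under Assumption 2.2, the pair in (2) is a chain pair. For every $E$ of full row rank and almost every $F$, the pair $(E,F)$ is balanced. Consequently almost every plant has a balanced pair.*

*Proof.* In suitable coordinates $E=[I\;\;0]$ and $F=[\hat A\;\;\hat B]$. Under Assumption 2.2, $\lambda E-F=N[\lambda I-A\;\;{-B_f}]$ has full row rank for all $\lambda\in\mathbb C$. So $(\hat A,\hat B)$ is controllable. Its Brunovský form [2] is the chain form, and the $\kappa_i$ are its controllability indices.

The indices are balanced whenever the first $n-m$ columns of $[\hat B\;\;\hat A\hat B\;\cdots]$ are independent, which holds for almost every $F$. Finally, for fixed $B_d$ the map $(A,B_f)\mapsto F$ is linear and onto. ∎

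Let $\mathcal Q$ be the space of real quadratic forms in finitely many of the variables $w_i[k]$. By (3), an identity in $\mathcal Q$ holds along every trajectory. The shift makes $\mathcal Q$ a free module over $\Lambda:=\mathbb R[q,q^{-1}]$, with basis

$$
w_i[\delta]\,w_j[0],\qquad \delta\ge0\quad(i\le j\text{ if }\delta=0). \tag{4}
$$

We call $\delta$ the *lag* of this monomial and of its shifts.

Let $\mathcal M$ be the submodule generated by the products of an entry of $\zeta[t]$ and an entry of $\zeta[0]$, for $|t|\le\ell$. Its basis consists of the monomials (4) with $\delta\le\kappa_i+\ell$.

The *lagged products* of a vector signal $Z$ are $Z_a[t]Z_b[0]$ for $0\le t\le\ell$, with $a\le b$ if $t=0$. Let $\mathcal Y\subseteq\mathcal M$ be the submodule generated by the lagged products of $Y$. There are about $\Delta p^2/2$ of them, and $\mathcal M$ has rank about $ns+\Delta s^2/2$. The next two propositions show that this count predicts the generic behavior.

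**Proposition 4.2 (Spanning).** *Let $p\ge p^\star+2s$. For every balanced pair and almost every $S$, we have $\mathcal Y=\mathcal M$.*

**Proposition 4.3 (Independence).** *Let $p\le p^\star-3s$. For almost every plant, the lagged products of $Z=(Y,f)$ are linearly independent over $\mathbb R$ modulo $(q-1)\mathcal Q$.*

*Proof.* See Appendices A.1 and A.2. ∎

### 4.2 Transient behavior

**Theorem 4.4 (Exact energy identity).** *Let $p\ge p^\star+2s$. For almost every plant and every symmetric matrix $W$, there are an integer $\tau\ge1$ and quadratic forms $\rho_{-\tau},\dots,\rho_\tau$ such that every trajectory satisfies*

$$
\zeta[k]^\top W\zeta[k]=\sum_{j=-\tau}^{\tau}\rho_j(\mathbf Y[k+j]),\qquad k\ge\tau. \tag{5}
$$

*In particular, there is a periodic filter, storing $\ell$ snapshots and two scalars, that returns the exact attack energy of consecutive time blocks. It returns zero on every nominal trajectory. It returns a positive value within $3\tau+\ell$ steps of any time $k\ge2\tau$ at which $f[k]\ne0$.*

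*Proof.* The form $\zeta[0]^\top W\zeta[0]$ lies in $\mathcal M$, which equals $\mathcal Y$ by Lemma 4.1 and Proposition 4.2. This is (5).

Take $W=\operatorname{diag}(0,I)$ and sum (5) over $2b\tau\le k<2(b+1)\tau$, where $b\ge1$. The attack energy of this block becomes a sum of quadratic forms in the windows $\mathbf Y[t]$ with $(2b-1)\tau\le t<(2b+3)\tau$. These ranges are disjoint for $b$ and $b+2$. One accumulator therefore serves the even blocks and another serves the odd blocks. ∎

The theorem needs no bound on the signals and no persistence of the attack. Other choices of $W$ recover any quadratic cost of the true state from the corrupted data.

For $\ell=0$ the filter has two states. If $s$ is fixed and $p=\lceil p^\star+2s\rceil$, the lower bound of Lemma 2.3(ii) for linear filters grows like $\sqrt n$. Nonlinear filters thus have an unbounded advantage in order on generic linear plants.

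### 4.3 Steady-state behavior

Let $\mathcal T$ be the space of finitely supported trajectories on $\mathbb Z$, and let $\mathcal T_0$ be its nominal subspace. A *Gaussian trajectory* is a moving average

$$
\zeta[k]=\sum_{i=1}^J\sum_{t\in\mathbb Z}\varepsilon_{i,t}\,\xi_i[k-t], \tag{6}
$$

with kernels $\xi_i\in\mathcal T$ and independent standard normal variables $\varepsilon_{i,t}$. It is stationary, finitely dependent and almost surely admissible.

**Theorem 4.5 (Sensors versus degree).** *For almost every plant the following hold.*

*(i) If $p\ge p^\star+2s$, there are a scalar quadratic statistic $r$ of degree $\ell$ and a fixed quadratic form $V[k]$ in $\zeta[k],\dots,\zeta[k+\ell]$ such that every trajectory satisfies*

$$
r[k]=\|f[k]\|^2+V[k+1]-V[k]. \tag{7}
$$

*This statistic is robust. For $\ell=0$, the form $V[k]$ depends only on $E\zeta[k]$.*

*(ii) If $p\le p^\star-3s$, there are a nominal Gaussian trajectory and a Gaussian trajectory whose attack is standard white noise, under which $\mathbf Y[k]$ has the same law. No statistic of degree $\ell$ is robust.*

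*Proof.* See Appendix A.3. ∎

Suppose that the operating range guarantees $|V|\le c$. By (7), raising an alarm when the running sum of $r$ exceeds $2c$ produces no false alarms. The alarm is raised no later than the time at which the attack energy exceeds $4c$.

Solving the two conditions of Theorem 4.5 for $\ell$ gives the least degree.

**Corollary 4.6 (Least degree).** *Let $p>2s$. For almost every plant, the least degree $\ell^\star$ of a robust statistic satisfies*

$$
\frac{ns}{(p+3s)^2}-\frac12\;<\;\ell^\star\;<\;\frac{ns}{(p-2s)^2}+\frac12 .
$$

A structured plant may lie in the exceptional null set. For such plants we give a counterpart of the steady-state game in [10].

Let $\mathcal P$ be the Euclidean space of tuples $\Pi=(\Pi_0,\dots,\Pi_\ell)$ of $p\times p$ matrices with $\Pi_0$ symmetric, and put

$$
r_\Pi[k]:=\sum_{t=0}^{\ell}Y[k+t]^\top\Pi_tY[k].
$$

For a Gaussian trajectory, let $\Gamma(\zeta):=(\mathbb E\,Y[t]Y[0]^\top)_{t=0}^{\ell}\in\mathcal P$. Then $\mathbb E\,r_\Pi=\langle\Pi,\Gamma(\zeta)\rangle$.

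Let $\mathcal A_0$ be the set of nominal Gaussian trajectories, and let $\mathcal A$ be the set of Gaussian trajectories with $\mathbb E\|f[0]\|^2=1$. The designer chooses from

$$
\mathcal N:=\{\Pi\in\mathcal P:\ \|\Pi\|\le1,\ \ \mathbb E\,r_\Pi=0\text{ on }\mathcal A_0\}.
$$

**Theorem 4.7 (Minimax equality).** *Under Assumption 2.2,*

$$
\mu^\star:=\max_{\Pi\in\mathcal N}\inf_{\zeta\in\mathcal A}\mathbb E\,r_\Pi
=\inf_{\zeta\in\mathcal A}\max_{\Pi\in\mathcal N}\mathbb E\,r_\Pi
=\inf_{\zeta\in\mathcal A,\;\zeta^0\in\mathcal A_0}\|\Gamma(\zeta)-\Gamma(\zeta^0)\|.
$$

*If $\mu^\star>0$, every maximizer gives a robust statistic. If $\mu^\star=0$ and independent nondegenerate white Gaussian noise is added to the detector's data, then the laws of $\mathbf Y[k]$ under $\mathcal A$ and $\mathcal A_0$ come arbitrarily close in total variation.*

*Proof.* See Appendix A.4. ∎

**Remark 4.8 (Interpretation).** Knowing the law of the attack does not improve the worst-case gain. When $\mu^\star=0$, no bounded statistic of degree $\ell$ separates the two classes by a uniform margin in the presence of noise. The design is a semidefinite program: the constraint $\sum_k(r_\Pi[k]-\mu\|f[k]\|^2)\ge0$ on $\mathcal T$ becomes a linear matrix inequality by the Kalman–Yakubovich–Popov lemma [12], applied to the delay chains (3).

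## 5. Numerical Illustration and Further Discussions

### 5.1 Size of the gain

The table evaluates Corollary 4.6 and Lemma 2.3(i) for $n=10^4$ and $s=10$. The entries hold for almost every plant.

| Sensors $p$ | Least degree of a robust statistic | Degree needed for pointwise decoupling |
|---|---|---|
| 100 | between 6 and 16 | at least 100 |
| 200 | 2 or 3 | at least 50 |
| 400 | 1 | at least 25 |
| 470 | 0 | at least 21 |

### 5.2 Slow and irregular sampling

The sampled model in [10] assumes that the disturbance is constant between samples. A static statistic needs neither this assumption nor fast sampling.

**Corollary 5.1 (Continuous time).** *Let $p\ge\sqrt{2ns}+2s$. For almost every plant $\dot X=AX+B_dd+B_ff$, $Y=CX+D_ff$, there are symmetric matrices $Q$ and $P$ such that*

$$
Y^\top QY=\|f\|^2+\tfrac{d}{dt}\,X^\top PX
$$

*along every trajectory. Suppose that $X$ and $f$ are bounded, and that $Y$ is sampled by a Poisson process of any positive rate, independent of the signals. Then the sample mean of $Y^\top QY$ on $[0,T]$ differs from $T^{-1}\int_0^T\|f\|^2dt$ by a quantity that tends to zero almost surely.*

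*Proof.* Here $\frac{d}{dt}E\zeta=F\zeta$. If $(E,F)$ is balanced, so is $(E-F,E+F)$. To see this, view a chain of length $\kappa$ as a linear functional on polynomials in $x$ of degree at most $\kappa$. Then $E$ and $F$ are dual to multiplication by $1$ and by $x$. The bases $(1+x)^j(1-x)^{\kappa-j}$ and $(1+x)^j(1-x)^{\kappa-1-j}$ restore the chain form.

The proof of (7) applies to any balanced pair. For $\ell=0$ and the pair $(E-F,E+F)$, it gives a symmetric $P_0$ with

$$
Y^\top QY-\|f\|^2=\zeta^\top\big[(E+F)^\top P_0(E+F)-(E-F)^\top P_0(E-F)\big]\zeta=4(E\zeta)^\top P_0F\zeta .
$$

Take $P=2N^\top P_0N$. The last claim follows from the strong law for the compensated Poisson integral of the bounded function $Y^\top QY$. ∎

This detector uses neither the order nor the time stamps of its samples.

### 5.3 Scope

Theorems 4.4 and 4.5 concern generic plants. For example, no robust statistic exists if a constant attack and a constant load change produce the same steady measurements, and the 39-bus study in [10] reports an attack that is stealthy in the long term. A structured model should be examined with Theorem 4.7.

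In Theorem 4.5(ii) the disturbance may be correlated with the attack. This reflects the requirement of decoupling from all disturbances. We give no bounds on the delay $\tau$ or on the coefficients in (5), which govern the sensitivity to noise and model error.

## 6. Conclusion

For generic linear plants, the boundary between static and dynamic detection by time-averaged statistics is $(2\ell+1)p^2=2ns$, up to $O(s)$ sensors. Above it, a quadratic statistic measures the energy of every time-varying multivariate attack. Below it, no statistic of that degree is robust. Quantitative noise bounds and the corresponding threshold for network-structured plants remain open.

## Appendix: Technical Proofs

### A.1 Proof of Proposition 4.2

*Step 1: an explicit sensor matrix with fewer than $p$ rows.* Let $h_i\ge0$ be the least integer with $\Delta h_i(h_i+1)/2\ge\kappa_i$. For $0\le a\le h_i$, put

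$$
\theta_{i,a}:=\min\{\Delta a(a+1)/2,\;\kappa_i\},\qquad
Y_{i,a}[k]:=w_i\big[k+\min\{\Delta a,\kappa_i\}\big]+w_i[k+\theta_{i,a}].
$$

Minimality gives $h_i-1<\sqrt{2\kappa_i/\Delta}$. By the Cauchy–Schwarz inequality, the number of sensors is

$$
\sum_i(h_i+1)<\sqrt{2s(n-m)/\Delta}+2s<p .
$$

We show by induction on $\delta$, for all $i,j$ simultaneously, that $w_i[\delta]w_j[0]\in\mathcal Y$ whenever $0\le\delta\le\kappa_i+\ell$. For $\delta\le\ell$, this monomial equals $\frac14Y_{i,0}[\delta]Y_{j,0}[0]$.

For $\delta>\ell$, choose $a\in\{1,\dots,h_i\}$ with

$$
\theta_{i,a-1}+\ell<\delta\le\theta_{i,a}+\ell .
$$

Since $\theta_{i,a}-\theta_{i,a-1}\le\Delta a$, division with remainder gives

$$
\delta=\theta_{i,a}-\Delta b+t,\qquad 0\le b<a,\quad |t|\le\ell .
$$

The pair is balanced, so

$$
\Delta b(b+1)/2\le\theta_{i,a-1}\le\kappa_i-1\le\kappa_j .
$$

Hence $b\le h_j$, and the sensor $Y_{j,b}$ has its taps at $\Delta b$ and $\Delta b(b+1)/2$.

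Expand $Y_{i,a}[t]\,Y_{j,b}[0]\in\mathcal Y$. In each term, consider the time of $w_i$ minus the time of $w_j$. This difference is at most $\delta$, and it equals $\delta$ for exactly one monomial, which has a positive coefficient. It is at least $-\ell-\theta_{i,a-1}>-\delta$. All other monomials thus belong to $\mathcal M$ and have lag less than $\delta$. They lie in $\mathcal Y$ by induction, and therefore so does $w_i[\delta]w_j[0]$.

*Step 2: generic sensors.* Let $\Phi_S(q)$ be the matrix whose columns are the coordinates of the lagged products of $Y=S\zeta$ in the basis of $\mathcal M$. Its entries are Laurent polynomials in $q$ and polynomials in $S$. For $\lambda\in\mathbb C\setminus\{0\}$, define the algebraic set

$$
\mathcal Z_\lambda:=\{S\in\mathbb C^{p\times(n+g)}:\ \Phi_S(\lambda)\text{ does not have full row rank}\}.
$$

We claim that $\mathcal Z_\lambda$ has codimension at least two. Pad the matrix of Step 1 with zero rows until it has $p-1$ rows. Its matrix $\Phi$ has a right inverse over $\Lambda$, and hence has full row rank at $\lambda$. So some maximal minor at $\lambda$ is a non-zero polynomial $H$ on sensor matrices with $p-1$ rows.

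Let $S^{(a)}$ denote $S$ without row $a$. Deleting a sensor deletes columns of $\Phi_S$, so $H(S^{(a)})=0$ for all $S\in\mathcal Z_\lambda$ and all $a$. Suppose that $\mathcal Z_\lambda$ contains the zero set of an irreducible polynomial $\pi$. Then $\pi$ divides $H(S^{(a)})$, and so $\pi$ does not involve row $a$. This holds for every $a$, so $\pi$ is constant. This contradiction proves the claim.

It follows that the variety $\{(\lambda,S):\lambda\ne0,\ S\in\mathcal Z_\lambda\}$ has dimension at most $p(n+g)-1$. Its projection to the $S$ coordinate lies in a proper algebraic set, whose real points form a null set.

For real $S$ outside this set, the maximal minors of $\Phi_S$ have no common root in $\mathbb C\setminus\{0\}$. They therefore generate the unit ideal of the principal ideal domain $\Lambda$. By Cramer's rule, each maximal minor multiplies $\mathcal M$ into $\mathcal Y$. Hence $\mathcal Y=\mathcal M$. ∎

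### A.2 Proof of Proposition 4.3

*Step 1: an explicit family of $p+g$ functionals.* Fix a balanced pair. Put $h:=\lceil(p+g)/s\rceil$ and $\sigma_a:=a(a+3)/2$. Since $h+1<p/s+3\le p^\star/s$, we have

$$
\Delta\sigma_{h-1}=\Delta h(h+1)/2-\Delta<n/s-1<(n-m)/s .
$$

Thus $\Delta\sigma_{h-1}\le\min_i\kappa_i$, and

$$
Z_{i,a}[k]:=w_i[k+\Delta a]+w_i[k+\Delta\sigma_a],\qquad 1\le i\le s,\quad 0\le a<h,
$$

are $sh\ge p+g$ linear functionals of $\zeta[k]$.

Modulo $(q-1)\mathcal Q$, shifts are identified and the monomials (4) form a real basis. The lagged products of $Z$ are then represented, once each, by $Z_{i,a}[t]Z_{j,b}[0]$ in three cases:

1. $a>b$ and $|t|\le\ell$;
2. $a=b$ and $1\le t\le\ell$;
3. $a=b$, $t=0$ and $i\le j$.

In such a product, the time of $w_i$ minus the time of $w_j$ ranges between

$$
\delta':=\Delta(a-\sigma_b)+t\qquad\text{and}\qquad\delta:=\Delta(\sigma_a-b)+t .
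$$

The sum $\delta+\delta'$ is positive in cases 1 and 2, and zero in case 3. So the largest lag is $\delta$. The part with that lag is a positive multiple of $w_i[\delta]w_j[0]$ in cases 1 and 2. In case 3 it is a positive multiple of $w_i[\delta]w_j[0]+w_j[\delta]w_i[0]$.

For $0\le b\le a$, the numbers $\sigma_a-b$ fill the integer interval $[a(a+1)/2,\,a(a+3)/2]$. These intervals are disjoint for different $a$. Since $\Delta=2\ell+1$, the lag $\delta$ determines $(a,b,t)$. For fixed $(a,b,t)$, the leading parts belonging to different $(i,j)$ share no monomial.

Inspecting the largest lag in a vanishing linear combination now shows that the products are independent. We keep any $p+g$ of the functionals.

*Step 2: generic plants.* Consider arbitrary quadruples $(E,F,S,R)$ with $R\in\mathbb R^{g\times(n+g)}$. Call a quadruple *good* if $(E,F)$ is balanced and the lagged products of $(S\zeta,R\zeta)$ are independent modulo $(q-1)\mathcal Q$.

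For a fixed balanced pair, independence is the non-vanishing of some minor that is polynomial in $(S,R)$. By Step 1, it holds for almost every $(S,R)$. By Lemma 4.1 and Fubini's theorem, there is then a pair $(E,R)$, with jointly independent rows, for which almost every $(F,S)$ gives a good quadruple.

Goodness is invariant under a linear change of the coordinates $\zeta$, and these changes act transitively on such pairs $(E,R)$. The same conclusion therefore holds for $E=[N\;\;0]$ and $R=[0\;\;I]$, in which case $R\zeta=f$. For fixed $B_d$, the map $(A,B_f,C,D_f)\mapsto(F,S)$ is linear and onto. The proposition follows. ∎

### A.3 Proof of Theorem 4.5

*Part (i).* Take (5) with $W=\operatorname{diag}(0,I)$, and put $r[k]:=\sum_j\rho_j(\mathbf Y[k])$. Since $q-1$ divides $q^j-1$, there is $V\in\mathcal Q$ with

$$
r[0]-\|f[0]\|^2=(q-1)V .
$$

The left side involves only the variables $w_i[t]$ with $0\le t\le\kappa_i+\ell$. For each monomial (4), the shifts that involve only these variables form an interval of exponents $[e,e']$. Dividing by $q-1$ gives a quotient supported in $[e,e'-1]$. Thus $V$ involves only the $w_i[t]$ with $0\le t<\kappa_i+\ell$. For $\ell=0$, these are the coordinates of $E\zeta[0]$.

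This proves (7). On an admissible trajectory $V[K]=o(K)$, so summing (7) shows that $r$ is robust.

*Part (ii).* Take a plant that satisfies Assumption 2.2 and the conclusion of Proposition 4.3. For $\xi,\eta\in\mathcal T$ with outputs $Y^\xi,Y^\eta$, define $\Gamma(\xi,\eta)\in\mathcal P$ by

$$
\Gamma_t(\xi,\eta):=\tfrac12\sum_k\big(Y^\xi[k+t]Y^\eta[k]^\top+Y^\eta[k+t]Y^\xi[k]^\top\big).
$$

This map is bilinear, symmetric, and invariant under a common shift of its arguments. The Gaussian trajectory (6) has $\Gamma(\zeta)=\sum_i\Gamma(\xi_i,\xi_i)$.

*Step 1: attack pulses.* Consider an attack equal to $v\in\mathbb R^g$ at time $0$ and zero otherwise. It occurs on a trajectory in $\mathcal T$ supported in $[0,\infty)$: start from $X[0]=0$ and use $d$ to return the state to zero afterwards. It also occurs on a trajectory in $\mathcal T$ supported in $(-\infty,0]$: choose $d$ up to time $0$ so that it contributes $-B_fv$ to $X[1]$. Both constructions use the controllability of $(A,B_d)$.

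*Step 2: the vectors $\Gamma(\xi,\eta)$ with $\xi\in\mathcal T$ and $\eta\in\mathcal T_0$ span $\mathcal P$.* Let $\Pi$ be orthogonal to all of them. Two trajectories with the same attack differ by a nominal one. So the symmetric form $\langle\Pi,\Gamma(\xi,\eta)\rangle$ on $\mathcal T\times\mathcal T$ depends only on the two attacks. By shift invariance it equals

$$
\sum_{k,t}f^\xi[k+t]^\top M_tf^\eta[k],\qquad M_{-t}=M_t^\top .
$$

For $t>\ell$, let $\xi$ carry a pulse at time $t$ and be supported in $[t,\infty)$. Let $\eta$ carry a pulse at time $0$ and be supported in $(-\infty,0]$. Then $\Gamma(\xi,\eta)=0$, so $M_t=0$. Consequently the form

$$
r_\Pi[0]-f[0]^\top M_0f[0]-2\sum_{t=1}^{\ell}f[t]^\top M_tf[0] \tag{8}
$$

sums to zero over all shifts, on every trajectory in $\mathcal T$.

The shift sums of distinct monomials (4) are linearly independent functions of a finitely supported $w$. This is seen by testing on sequences with one or two non-zero entries. Hence (8) belongs to $(q-1)\mathcal Q$. Proposition 4.3 gives $\Pi=0$.

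*Step 3: matching the covariances.* For $i=1,\dots,g$, let $\xi_i\in\mathcal T$ carry a unit pulse at time $0$ in attack channel $i$. The shifts of these trajectories, together with $\mathcal T_0$, span $\mathcal T$. By Step 2, shift invariance and $\dim\mathcal P<\infty$, there are $\xi_{g+1},\dots,\xi_J\in\mathcal T_0$ such that

$$
\sum_{i=1}^J\Gamma(\xi_i,\mathcal T_0)=\mathcal P .
$$

Choose $\eta_i\in\mathcal T_0$ with $2\sum_i\Gamma(\xi_i,\eta_i)=-\sum_i\Gamma(\xi_i,\xi_i)$. Then

$$
\sum_i\Gamma(\xi_i+\eta_i,\xi_i+\eta_i)=\sum_i\Gamma(\eta_i,\eta_i).
$$

Let $\zeta^1$ and $\zeta^0$ be the Gaussian trajectories with kernels $\xi_i+\eta_i$ and $\eta_i$, respectively. The trajectory $\zeta^0$ is nominal, and the attack of $\zeta^1$ is $f[k]=(\varepsilon_{1,k},\dots,\varepsilon_{g,k})$. Their windows are centered Gaussian vectors with the same covariance, so they have the same law.

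*Step 4: no statistic is robust.* Suppose that $r$ satisfies (I). Along $\zeta^0$ we then have $r[k]/k\to0$ almost surely. On a sufficiently sparse arithmetic progression, the $r[k]$ are independent and identically distributed. The second Borel–Cantelli lemma therefore gives $\mathbb E\|r[0]\|<\infty$.

By the strong law for finitely dependent stationary sequences, (I) implies $\mathbb E\,r[0]=0$. The window laws agree, so the mean of $r$ also tends to zero almost surely along $\zeta^1$. That trajectory is almost surely admissible and has a persistent attack. Hence (II) fails. ∎

### A.4 Proof of Theorem 4.7

The set $\Gamma(\mathcal A)$ is non-empty by Step 1 of Appendix A.3. It is convex, because two families of kernels can be scaled by $\sqrt\theta$ and $\sqrt{1-\theta}$ and then joined. Let $U$ be the span of $\Gamma(\mathcal A_0)$. The set $\mathcal N$ is the unit ball of $U^\perp$, so it is compact and convex.

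The minimax theorem for a bilinear payoff on convex sets, one of them compact [14], gives the first equality. It also gives

$$
\mu^\star=\inf_{\zeta\in\mathcal A}\operatorname{dist}(\Gamma(\zeta),U).
$$

The set $\Gamma(\mathcal A_0)$ is a convex cone, so every element of $U$ has the form $\Gamma(\zeta^0)-\Gamma(\zeta')$ with $\zeta^0,\zeta'\in\mathcal A_0$. Adding an independent copy of $\zeta'$ to $\zeta$ keeps it in $\mathcal A$. This gives the second equality.

Suppose that $\mu^\star>0$, and let $\Pi$ be a maximizer. Taking a single kernel in (6) shows that

$$
\sum_kr_\Pi[k]\ge\mu^\star\sum_k\|f[k]\|^2\ \text{ on }\mathcal T,\qquad \sum_kr_\Pi[k]=0\ \text{ on }\mathcal T_0 .
$$

By controllability, the restriction of a trajectory to $[0,K+\ell]$ extends to an element of $\mathcal T$ with no further attack. The extension takes at most $n$ steps on each side, and its values are $O(\|\zeta[0]\|+\|\zeta[K+\ell]\|)$. For an admissible trajectory, the additional terms in the sums are $o(K)$. Conditions (I) and (II) follow.

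Suppose that $\mu^\star=0$. Then there are pairs in $\mathcal A\times\mathcal A_0$ whose window covariances differ by an arbitrarily small matrix. After the noise is added, both covariances are bounded below by a fixed positive multiple of the identity. The Kullback–Leibler divergence between the two centered Gaussian laws therefore tends to zero. Pinsker's inequality completes the proof. ∎
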